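\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\BB}{{\mathcal B}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\II}{{\mathcal I}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\WW}{{\mathcal W}}
\newcommand{\ZZ}{{\mathcal Z}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\go}[1]{\xrightarrow{\,#1\,}}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem*{mtheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
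\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{Approximate controllability of parabolic PDEs of even degree from
asymmetric data by non-generating Fourier modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a parabolic PDE on the torus $\T^d$, $d\ge2$, whose nonlinear term is
a bounded smooth perturbation of a polynomial of even degree $p>d/2$. The
control has finitely many Fourier modes, including the constant one. Their
frequencies need not generate $\Z^d$; we only ask that they do not lie in a
coordinate hyperplane. We prove that the equation is approximately controllable
in large time from a given initial condition if and only if no non-trivial
isometry of the torus preserves both that initial condition and all the
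controls. In particular, from an open dense set of initial conditions, three
modes depending only on $x_1+\dots+x_d$ suffice.
\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}

This paper deals with the control problem
\begin{align}
\p_tu-\nu\Delta u+f(u)&=\eta(t,x),\qquad x\in\T^d=\R^d/2\pi\Z^d,\label{0.1}\\
u(0)&=u_0.\label{0.2}
\end{align}
Here $\nu>0$ and $f=P+g$, where $P$ is a polynomial of degree $p\ge2$ with
leading coefficient $c$, and the smooth function $g$ is bounded together with
its derivatives. The initial condition belongs to $H^s=H^s(\T^d)$ for some
$s>d/2$. The values of the control lie in
$$
\HH(\II)=\lspan\{\cos\lag k,x\rag,\ \sin\lag k,x\rag:\ k\in\II\},
$$
where $\II\subset\Z^d$ is finite, $\II=-\II$, and $0\in\II$. We call
Eq.~\eqref{0.1} {\it approximately controllable from $u_0$ in time $T$} if the
states $u(T)$ form a dense subset of $H^s$ as $\eta$ ranges over those elements
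of $L^2([0,T],\HH(\II))$ for which the solution exists on $[0,T]$.

Nersesyan~\cite{Ner21} proved that this property holds for all $u_0$ and $T$
when $\II$ is a {\it generator} of the group $\Z^d$, provided that $g=0$ or
$p>s$. For polynomial $f$, he also showed that the condition on $\II$ is
necessary (Theorem~2.5 in~\cite{Ner21}). That proof uses the particular initial
condition $u_0=0$, and so it suggests a question: {\it when $\II$ is not a
generator, from which initial conditions is the equation still approximately
controllable?}

One obstruction is evident. If an isometry of $\T^d$ preserves $u_0$ and every
function in $\HH(\II)$, then it preserves $u(t)$ for all $t$. Let us call $u_0$
{\it $\II$-asymmetric} if the identity is the only such isometry. Under the
hypotheses below, there is no other obstruction.

\begin{mtheorem}
Let $d\ge2$, let $p>d/2$ be even, and assume that $\II$ is not contained in any
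of the hyperplanes $\{k_j=0\}$, $j=1,\dots,d$. For $u_0\in H^s$, the following
properties are equivalent.
\begin{itemize}
\item[\rm a)] The function $u_0$ is $\II$-asymmetric.
\item[\rm b)] Eq.~\eqref{0.1} is approximately controllable from $u_0$ in some
time $T>0$.
\item[\rm c)] Eq.~\eqref{0.1} is approximately controllable from $u_0$ in every
sufficiently large time.
\end{itemize}
They hold, in particular, if the moduli $|\hat u_0(e_1)|,\dots,|\hat u_0(e_d)|$
of the first Fourier coefficients are non-zero and pairwise distinct.
\end{mtheorem}

For example, the Fisher--KPP equation
$$
\p_tu=\nu\Delta u+u-u^2+\eta_0(t)+\eta_1(t)\cos(x_1+x_2)+\eta_2(t)\sin(x_1+x_2)
$$
on $\T^2$ can be steered from $u_0=\cos x_1$ arbitrarily close to any target,
in a time independent of the target and of the accuracy. From $u_0=0$, it
attains only functions of $x_1+x_2$.

Two further results complete the picture. Theorem~\ref{T:2.3} gives, for the
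same $d$ and $p$, two situations in which the time can be prescribed. In
particular, if $\II$ spans $\R^d$, then controllability from $u_0$ holds in any
time if and only if $\II$ and the Fourier spectrum of $u_0$ together generate
$\Z^d$. Proposition~\ref{P:5.1} shows that a) no longer implies b) when $\II$
lies in a coordinate hyperplane. The implication also fails for every
non-generator $\II$ when $d=1$, or when $p$ is odd and $c>0$. We do not know
whether the inequality $p>d/2$ is needed; it is used only in
Lemma~\ref{L:3.2}, and it is automatic for $d\le3$. Nor do we know whether
the time in the Main Theorem has to be large. The case of odd $p$ and $c<0$ is
not treated.

Controllability by finitely many modes goes back to the works of Agrachev and
Sarychev~\cite{AS05,AS06} on the 2D Navier--Stokes and Euler systems; see
Shirikyan~\cite{Shi06} for the 3D case and Glatt-Holtz, Herzog, and
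Mattingly~\cite{GHM18} for a general framework. Buffe, Duca, and
Parada~\cite{BDP26} recently extended the approach of~\cite{Ner21} to power
nonlinearities on compact manifolds. In the absence of a boundary, they ask the
control profiles to define an embedding, which takes at least $d+2$ of them,
counting the constant. These results rest on {\it saturation}: the directions
which the nonlinearity produces from the controls are dense, and the initial
condition plays no role. When $\II$ is not a generator, all those directions
are invariant under a non-trivial group of translations, and the missing ones
must be extracted from $u_0$.

Our starting point is the scaling of large controls over short intervals, taken
from Jurdjevic and Kupka~\cite{JK85} and from~\cite{GHM18,Ner21}. Fix a non-zero
vector $k$ in the group generated by $\II$. As in~\cite{Ner21}, one can add to
the state, almost instantly, any function of $\lag k,x\rag$. For even $p$, one
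can also multiply the state by any non-negative function of $\lag k,x\rag$.
This links the problem to multiplicative control of parabolic equations, studied
for instance in~\cite{CFK17,DPU24}, where the maximum principle restricts the
sign of the attainable states.

The rest of the proof has three parts. First, we concentrate the state on
finitely many hypersurfaces $\lag k,x\rag={\rm const}$ and use them as
registers, somewhat as in the theory of narrow neural networks~\cite{KL20}.
Their contents can be copied, added to a neighbour, and replaced by a Dirac mass
at a unique maximum point. Although the registers are arranged along a circle,
two Dirac masses can be made to pass each other when $d\ge2$. Second, from Dirac
masses on a few closed geodesics parallel to $k$, the heat flow produces
functions with a maximum at any prescribed point. This is where the condition on
$\II$ is used, and it proves controllability outside the zero set of an explicit
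polynomial $D$. Third, we show that $D$ can vanish on all attainable states only
if $u_0$ has a symmetry. This part is analogous to the accessibility theorem
for analytic systems~\cite{SJ72}. It ends with a lemma on algebras closed under
$(a,b)\mapsto\lag\nabla a,\nabla b\rag$, which is close in spirit to the
correspondence between Laplacian algebras and submetries
in~\cite{MR20,LMR25}; we prove it directly.

Section~\ref{S:1} describes the elementary operations on the state. In
Section~\ref{S:2}, the controllability results are derived from two
propositions, whose proofs occupy Sections~\ref{S:3} and~\ref{S:4}.
Section~\ref{S:5} contains the counterexamples.

\subsection*{Notation}

\noindent
$e_1,\dots,e_d$ is the standard basis of $\R^d$, and $q:=p-1$.

\smallskip\noindent
$\CC$ is the space of real continuous functions on $\T^d$, with norm
$\|\cdot\|_\infty$.

\smallskip\noindent
$S_t:=e^{\nu t\Delta}$ is the heat semigroup on $\T^d$.

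\smallskip\noindent
$\tilde\II$ is the subgroup of $\Z^d$ generated by $\II$, and
$$
\Gamma:=\{x\in\T^d:\ \lag k,x\rag\in2\pi\Z\ \text{for all }k\in\II\}.
$$

\noindent
$\EE$ is the algebra of those functions in $\CC$ that are invariant under
translations by $\Gamma$. Trigonometric polynomials with frequencies in
$\tilde\II$ are dense in $\EE$.

\smallskip\noindent
Measures are finite and real, and $\de_a$ is the Dirac mass at $a$. Weak
convergence means convergence against continuous functions. A function on a
compact group is identified with a measure by means of the Haar probability
measure. For a measure on $\T^d$, we write
$\hat\mu(n)=\int e^{-i\lag n,x\rag}\dd\mu$.

\section{Well-posedness and elementary transitions}\label{S:1}

We use the following standard consequences of the Duhamel formula and the Moser
estimates; see Chapter~15 in~\cite{Tay}. For $u_0\in\CC$ and
$\eta\in L^2_{loc}(\R_+,\CC)$, problem~\eqref{0.1},~\eqref{0.2} has a unique
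maximal mild solution with values in $\CC$. If it exists on $[0,T]$, then so do
the solutions with nearby initial conditions, and they depend continuously on
these. If $u_0\in H^s$ and $\eta$ is $\HH(\II)$-valued, the solution is
continuous in $H^s$ for as long as it exists. For $\eta=0$, the map
$(t,u_0)\mapsto u(t)$ is continuous from its open domain in
$(0,\infty)\times\CC$ to $H^s$.

\begin{lemma}\label{L:1.1}
Let $X_n,X:\T^d\times\R\to\R$ be continuous and locally Lipschitz in the second
variable, uniformly in the first. Assume that $X_n\to X$ uniformly on compact
sets and that $0\le\nu_n\to\nu_0$. If the problem
$$
\p_tv=\nu_0\Delta v+X(x,v),\qquad v(0)=a\in\CC
$$
has a mild solution on $[0,T]$, then the solutions $v_n$ corresponding to
$(\nu_n,X_n)$ exist on $[0,T]$ for large $n$ and converge uniformly to $v$.
\end{lemma}

\begin{proof}
The set $\{X(\cdot,v(t)):t\in[0,T]\}$ is compact in $\CC$, and the heat
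semigroup is strongly continuous and contractive. Hence, as long as
$\|v_n-v\|_\infty\le1$, the Duhamel formula gives
\begin{equation}\label{1.1}
\|v_n(t)-v(t)\|_\infty\le\e_n+K\int_0^t\|v_n(r)-v(r)\|_\infty\dd r,
\end{equation}
where $\e_n\to0$ and $K$ is a local Lipschitz constant of $X$. It remains to
apply the Gronwall inequality.
\end{proof}

\begin{definition}
For $a,b\in\CC$ and $t\ge0$, we write $a\go{t}b$ if there are times $t_n\to t$
and solutions $u_n$ of Eq.~\eqref{0.1} on $[0,t_n]$, with $\HH(\II)$-valued
controls, such that $u_n(0)=a$ and $u_n(t_n)\to b$ in $\CC$.
\end{definition}

For fixed $a$, the set of such pairs $(t,b)$ is closed. By continuous dependence
on the initial condition, $a\go{t}b$ and $b\go{r}b'$ imply $a\go{t+r}b'$.

From here to the end of Section~\ref{S:4}, we assume that $d\ge2$ and that
$p>d/2$ is even. The substitution $u=\la v$ replaces $c$ by $c\la^q$, and $q$ is
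odd, so we may also assume that $c=-1$. Thus $F:=-f$ has leading term $z^p$.
The time-$1/q$ map of the equation $\dot z=z^p$ on the negative half-line is
$$
\Phi(z)=z\,(1+|z|^q)^{-1/q},\qquad z\le0.
$$

\begin{proposition}\label{P:1.3}
For any $a\in\CC$, we have
\begin{itemize}
\item[\rm(i)] $a\go0ma+\psi$ for all $m,\psi\in\EE$ with $m\ge0$;
\item[\rm(ii)] $a\go{t}S_ta$ for all $t\ge0$;
\item[\rm(iii)] $a\go0\Phi(a)$ if $a\le0$.
\end{itemize}
\end{proposition}

\begin{proof}
{\it Step 1. Addition.} This step is a version in $\CC$ of the argument
of~\cite{Ner21}. Let $\mathcal K$ be the set of those $\psi\in\CC$ for which
$a\go0a+r\psi$ for all $a\in\CC$ and $r\ge0$. It is a closed convex cone.
Applying the control $\la\psi$ during the time $r/\la$ and using
Lemma~\ref{L:1.1} as $\la\to\infty$, we see that $\HH(\II)\subset\mathcal K$.

Let $\zeta$ be smooth and $\pm\zeta\in\mathcal K$. We add $\la\zeta$ to $a$,
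use the zero control during the time $r\la^{-p}$, and subtract $\la\zeta$. In
the time variable $\la^pt$, the function $u-\la\zeta$ solves an equation with
viscosity $\nu\la^{-p}$ and nonlinear term
$$
\la^{-p}\big(F(z+\la\zeta)+\nu\la\Delta\zeta\big)\to\zeta^p .
$$
So $\zeta^p\in\mathcal K$ by Lemma~\ref{L:1.1}. Suppose now that $\mathcal K$
contains $\cos(\lag k,x\rag+\alpha)$ and $\cos(\lag l,x\rag+\alpha)$ for all
$\alpha$, and take $\zeta=1+\cos\lag k,x\rag+\cos\lag l,x\rag$. Then
$\mathcal K$ contains all translates of $\zeta^p$, and therefore the functions
$$
\int_{\T^d}\zeta^p(x-y)\big(1+\cos(\lag k+l,y\rag+\alpha)\big)\dd y
={\rm const}+\widehat{\zeta^p}(k+l)\cos(\lag k+l,x\rag+\alpha).
$$
The Fourier coefficients of $\zeta$ are non-negative and $p\ge2$, so
$\widehat{\zeta^p}(k+l)>0$. By induction, $\mathcal K$ contains all modes with
frequencies in $\tilde\II$. Hence $\EE\subset\mathcal K$.

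\smallskip
{\it Step 2. Forces in $\EE$.} If $u$ solves Eq.~\eqref{0.1} on $[0,t]$ with a
time-independent force $\psi\in\EE$, then $u(0)\go{t}u(t)$. Indeed, let us
alternate $n$ times between free evolution during the time $t/n$ and addition of
$t\psi/n$. In the Duhamel formula, this replaces the integral containing $\psi$
by Riemann sums, which converge uniformly. We conclude as in~\eqref{1.1}.

\smallskip
{\it Step 3. Multiplication.} Let $\zeta\in\EE$ be smooth. We add $\la\zeta$,
apply the force $-F(\la\zeta)-\nu\la\Delta\zeta\in\EE$ during the time
$\la^{-q}$, and subtract $\la\zeta$. In the time variable $\la^qt$, the
nonlinear term in the equation for $u-\la\zeta$ is
$$
\la^{-q}\big(F(z+\la\zeta)-F(\la\zeta)\big)\to p\,\zeta^qz .
$$
Thus $a\go0\exp(p\zeta^q)a$. As $q$ is odd, the functions $\exp(p\zeta^q)$ are
dense among the non-negative elements of $\EE$. This proves (i).

\smallskip
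{\it Step 4. Proof of {\rm(ii)} and {\rm(iii)}.} Multiply $a$ by $\e$, apply
the force $-F(0)$ during the time $t$, and divide by $\e$. Since
$\e^{-1}(F(\e z)-F(0))\to F'(0)z$ as $\e\to0$, we get
$a\go{t}e^{F'(0)t}S_ta$, and (ii) follows from (i). Finally, multiply $a$ by
$\la$, use the zero control during the time $\la^{-q}/q$, and divide by $\la$.
Since $\la^{-p}F(\la z)\to z^p$, we get (iii).
\end{proof}

\begin{lemma}\label{L:1.4}
If $u_0\in H^s$ and $u_0\go{t}b$ for all $b\in\CC$, then Eq.~\eqref{0.1} is
approximately controllable from $u_0$ in any time $T>t$.
\end{lemma}

\begin{proof}
Given $u_1\in H^s$ and $\e>0$, choose $r\in(0,T-t)$ so that the free solution
starting from $u_1$ is $\e$-close to $u_1$ in $H^s$ at time $r$. The operator
$S_{T-r-t}$ has dense range in $\CC$, so $u_0\go{T-r}u_1$. Take the
corresponding solutions $u_n$ on $[0,t_n]$, and continue them with the zero
control. Since $T-t_n\to r>0$, the states $u_n(T)$ are defined for large $n$
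and converge in $H^s$ to the value of that free solution at time $r$.
\end{proof}

\section{Main result}\label{S:2}

For $k\in\tilde\II\setminus\{0\}$, we introduce the closed subgroups
$$
Y=\{y\in\T^d:\lag k,y\rag\in2\pi\Z\},\qquad L=\{\theta k:\theta\in\R\}\subset\T^d.
$$
Thus $Y$ is a finite union of parallel flat tori of dimension $d-1$, and $L$ is
a circle. We also set
$$
\varphi_y(x)=\sum_{j=1}^d\cos(x_j-y_j),\qquad
D(\mu)=\prod_{j}|\hat\mu(e_j)|^2\prod_{j<l}\big(|\hat\mu(e_j)|^2-|\hat\mu(e_l)|^2\big).
$$
The next two propositions are proved in Sections~\ref{S:3} and~\ref{S:4}.

\begin{proposition}\label{P:2.1}
There is a number $\e_d>0$, depending only on $d$, with the following property.
Let $k\in\tilde\II\setminus\{0\}$, let $u_0\go{t}v$, and let $A\subset\T^d$ be
a finite set such that each $a\in A$ is the only maximum point of $v$ on $a+Y$.
Assume that there are $r>0$ and a weakly continuous family
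$\{\mu_y:y\in\T^d\}$ of non-negative measures carried by $A+L$ such that
\begin{equation}\label{2.1}
\big\|e^{\nu r}\big(S_r\mu_y-\hat\mu_y(0)\big)-\varphi_y\big\|_{C^2}\le\e_d,
\qquad y\in\T^d.
\end{equation}
Then $u_0\go{t+r}b$ for all $b\in\CC$.
\end{proposition}

\begin{proposition}\label{P:2.2}
If $\II\ne\{0\}$ and $u_0$ is $\II$-asymmetric, then there is $v\in\CC$ such
that $u_0\go2v$ and $D(v)\ne0$.
\end{proposition}

\begin{proof}[Proof of the Main Theorem]
Clearly c) implies b). The functions preserved by a non-trivial isometry form a
proper closed subspace of $H^s$, so b) implies a) by uniqueness of solutions.
In view of Proposition~\ref{P:2.2}, all the remaining assertions will follow if
we prove c) whenever $u_0\go{t}v$ for some $t\ge0$ and some $v$ with
$D(v)\ne0$.

\smallskip
{\it Step 1. Reduction to the first harmonics.} A lattice is not a finite union
of sublattices of smaller rank, so $\tilde\II$ contains a vector $k$ with no
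zero coordinate. After reflections and a translation of the coordinates, we may
assume that $k_j>0$ and $\rho_j:=2\hat v(e_j)>0$ for all $j$. The numbers
$\rho_j$ are pairwise distinct. By Proposition~\ref{P:1.3}, we have
$u_0\go{t+\sigma}v_\sigma$, where
$$
v_\sigma:=e^{\nu\sigma}\big(S_\sigma v-\hat v(0)\big)\to
v_*:=\sum_{j=1}^d\rho_j\cos x_j\quad\text{in $C^2$ as }\sigma\to\infty.
$$

{\it Step 2. Maximum points on the cosets of $Y$.} For small $\la\in\R$, define
the point $x(\la)$ by $x_j(\la)=\arcsin(\la k_j/\rho_j)$, so that
$\nabla v_*(x(\la))=-\la k$. Let $B$ be an open ball about the origin, so small
that the Hessian of $v_*$ is negative definite on $\overline B$ and each coset
of $Y$ meets $B$ in at most one flat disc. If $|\la|$ is small, then
$v_*(x(\la))$ exceeds the maximum of $v_*$ outside $B$. Hence $x(\la)$ is the
only maximum point of $v_*$ on $x(\la)+Y$, and it is non-degenerate.

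Let $E_1$ be the space of the functions
$\phi={\rm Re}\sum_jc_je^{ix_j}$, $c_j\in\mathbb C$. We claim that $\phi=0$ if
$\phi$ vanishes on $x(\la)+L$ for all small $\la$. Separating the frequencies
along $L$, we get
$$
\sum_{j:\,k_j=\kappa}c_je^{ix_j(\la)}=0\quad\text{for each }\kappa>0.
$$
The even part of this identity in $\la$ is
$\sum_{k_j=\kappa}c_j(1-\la^2\kappa^2\rho_j^{-2})^{1/2}=0$. No Taylor
coefficient of $(1-z)^{1/2}$ vanishes, so
$\sum_{k_j=\kappa}c_j\rho_j^{-2n}=0$ for all $n\ge0$. This Vandermonde system
gives $c_j=0$, as claimed.

Since $E_1$ is finite-dimensional, its elements are determined by their values
at finitely many points of the circles $x(\la)+L$, and this remains true when
the points are slightly moved. A unique non-degenerate maximum persists under
$C^2$-small perturbations. So, for a large $\sigma$, there is a finite set $A$
such that each $a\in A$ is the only maximum point of $v_\sigma$ on $a+Y$, and no
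non-zero element of $E_1$ vanishes on $A+L$.

\smallskip
{\it Step 3. Construction of the measures.} Let $\ell$ be the sum of the
uniform probability measures on the circles $a+L$, $a\in A$. By Step~2, the
form $\int\phi\psi\dd\ell$ is a scalar product on $E_1$. Hence there are
$\psi_y\in E_1$, continuous in $y$, such that
$$
\int\phi\,\psi_y\dd\ell=\int\phi\,\varphi_y\dd x\quad\text{for all }\phi\in E_1.
$$
Set $\mu_y=(K+\psi_y)\ell$, where $K=\max_y\|\psi_y\|_\infty$. As $k_j\ne0$, we
have $\hat\ell(e_j)=0$, and therefore
$\hat\mu_y(\pm e_j)=\hat\varphi_y(\pm e_j)$. It follows that
\begin{equation}\label{2.2}
e^{\nu r}\big(S_r\mu_y-\hat\mu_y(0)\big)-\varphi_y
=\sum_{|n|^2\ge2}e^{-\nu r(|n|^2-1)}\hat\mu_y(n)e^{i\lag n,x\rag}.
\end{equation}
The coefficients $\hat\mu_y(n)$ are uniformly bounded, so \eqref{2.1} holds for
large $r$. Proposition~\ref{P:2.1} and Lemma~\ref{L:1.4} give approximate
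controllability from $u_0$ in any time $T>t+\sigma+r$.
\end{proof}

The same tools give controllability in a prescribed time. In the following
statement, $c$ is again an arbitrary non-zero number.

\begin{theorem}\label{T:2.3}
Let $d\ge2$, let $p>d/2$ be even, and let $T>0$.
\begin{itemize}
\item[\rm(i)] There is $N_0=N_0(d,\nu T)$ with the following property. If
$\tilde\II$ contains a non-zero multiple of $(1,N,\dots,N^{d-1})$ for some
integer $N\ge N_0$, then Eq.~\eqref{0.1} is approximately controllable in time
$T$ from every $u_0\in H^s$ for which $cu_0$ has exactly one global minimum
point.
\item[\rm(ii)] If $\II$ spans $\R^d$, then Eq.~\eqref{0.1} is approximately
controllable from $u_0\in H^s$ in time $T$ if and only if
$\II\cup\{n:\hat u_0(n)\ne0\}$ generates $\Z^d$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) After the normalisation $c=-1$, the function $u_0$ has a unique maximum
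point $a$. Let $k\in\tilde\II$ be the given multiple, let $\ell$ be the uniform
probability measure on $a+L$, and set $\mu_y=(d+\varphi_y)\ell$. No integer
vector $n$ with $0<|n|<N$ is orthogonal to $k$, so $\hat\ell(n)=0$ for these
$n$. Thus $\mu_y$ and $d+\varphi_y$ have the same Fourier coefficients for
$|n|<N-1$. For $N\ge3$, equality \eqref{2.2} holds with summation over
$|n|\ge N-1$ and with $|\hat\mu_y(n)|\le d$. This gives \eqref{2.1} with
$r=T/2$ if $N_0$ is large. We conclude by Proposition~\ref{P:2.1}, with
$A=\{a\}$, and Lemma~\ref{L:1.4}.

(ii) The condition means that $u_0$ is not invariant under any non-zero
translation from $\Gamma$, so it is necessary. Assume that it holds. The group
$\Gamma$ is finite, and the translates of $w=S_{T/4}u_0$ by its elements are
pairwise distinct analytic functions. Hence $w$ is injective on $x+\Gamma$ for
some $x$. If $K>\|\nabla w\|_\infty$, the function
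$v=w-K\dist(\cdot,x+\Gamma)$ has a unique maximum point, and $u_0\go{T/4}v$ by
Proposition~\ref{P:1.3}. Since $\tilde\II$ has finite index, it contains a
non-zero multiple of every non-zero integer vector. The proof of (i), applied to
$v$, gives $u_0\go{3T/4}b$ for all $b\in\CC$, and Lemma~\ref{L:1.4} applies.
\end{proof}

\section{Proof of Proposition~\ref{P:2.1}}\label{S:3}

\subsection*{Attainable measures and slices}

Fix $u_0$ and $k\in\tilde\II\setminus\{0\}$. Let $\MM_t$ be the set of measures
$\mu$ on $\T^d$ such that $u_0\go{t+r}S_r\mu$ for every $r>0$. By
Proposition~\ref{P:1.3}(ii), a continuous function $u$ belongs to $\MM_t$ if and
only if $u_0\go{t}u$. Weak convergence of $\mu_n$ implies uniform convergence of
$S_r\mu_n$, so
\begin{equation}\label{3.1}
\mu_n\in\MM_{t_n},\quad t_n\to t,\quad\mu_n\to\mu\text{ weakly}
\qquad\Longrightarrow\qquad\mu\in\MM_t.
\end{equation}

Put $\omega=2\pi k/|k|^2$. Every point of $\T^d$ has the form $y+\theta\omega$
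with $y\in Y$, where $\theta\in\R$ is determined modulo $1$. Continuous
$1$-periodic functions of $\theta$ belong to $\EE$. The point $\omega$ is an
element of $Y$ of finite order, and we denote by $\tau$ the translation of
measures on $Y$ by $\omega$. For a measure $\mu$ on $Y$, let $[\mu,\theta]$ be
its translate by $\theta\omega$, regarded as a measure on $\T^d$. For
$u\in\CC$, define the {\it slices} $u^\theta\in C(Y)$ by
$u^\theta(y)=u(y+\theta\omega)$. Then
$$
[\mu,\theta+1]=[\tau\mu,\theta],\qquad u=\int_0^1[u^\theta,\theta]\dd\theta.
$$
Multiplying $u$ by non-negative functions of $\theta$ that converge weakly to
$\sum c_j\de_{\theta_j}$, and using \eqref{3.1}, we obtain
\begin{equation}\label{3.2}
u\in\MM_t\cap\CC,\quad c_1,\dots,c_N\ge0\qquad\Longrightarrow\qquad
\sum_{j=1}^Nc_j[u^{\theta_j},\theta_j]\in\MM_t.
\end{equation}

Let $Q_r=e^{\nu r\Delta_Y}$ be the heat semigroup of $Y$, and let $G_r$ be the
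centred Gaussian density on $\R$ with variance $2\nu r/|\omega|^2$. The heat
kernel of $\R^d$ is the product of those of $\R k$ and $k^\perp$. Consequently,
\begin{equation}\label{3.3}
(S_ru)^\vartheta=\int_\R G_r(\vartheta-\theta)\,Q_ru^\theta\dd\theta,\qquad
(S_r[\mu,\theta])^\vartheta=\sum_{n\in\Z}G_r(\vartheta+n-\theta)\,Q_r\tau^n\mu.
\end{equation}

\subsection*{Operations on words}

A {\it word} is a finite sequence $W=(\mu_1,\dots,\mu_N)$ of measures on $Y$,
called its {\it letters}. We say that $W$ is {\it attainable at time $t$} if
\begin{equation}\label{3.4}
\mu:=\sum_{j=1}^N[\mu_j,\theta_j]\in\MM_t
\end{equation}
for some {\it positions} $\theta_1<\dots<\theta_N<\theta_1+1$.

\begin{lemma}\label{L:3.1}
If $W$ is attainable at time $t$, then \eqref{3.4} holds for every choice of
positions, and each of the following operations gives a word attainable at
time~$t$:
\begin{itemize}
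\item[\rm(R1)] multiplying a letter by a non-negative number, deleting a letter,
replacing a letter by two adjacent copies, or replacing two adjacent letters by
their sum;
\item[\rm(R2)] passing to $(\mu_2,\dots,\mu_N,\tau^{-1}\mu_1)$;
\item[\rm(R3)] when all letters are continuous functions, replacing $\mu_j$ by
$\mu_j+\psi|_Y$ with $\psi\in\EE$, or by $\Phi(\mu_j)$ if $\mu_j\le0$.
\end{itemize}
Moreover,
\begin{itemize}
\item[\rm(R4)] a weak limit of words of fixed length, attainable at times
$t_n\to t$, is attainable at time $t$;
\item[\rm(R5)] $Q_rW:=(Q_r\mu_1,\dots,Q_r\mu_N)$ is attainable at time $t+r$.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Step 1. Change of positions.} Extend the indices to $\Z$ by
$\theta_{j+N}=\theta_j+1$ and $\mu_{j+N}=\tau^{-1}\mu_j$. The measure
$[\mu_j,\theta_j]$ is $N$-periodic in $j$, which proves (R2). By~\eqref{3.3},
\begin{equation}\label{3.5}
(S_\e\mu)^\vartheta=\sum_{j\in\Z}G_\e(\vartheta-\theta_j)\,Q_\e\mu_j.
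\end{equation}
Divided by $\max_jG_\e(\vartheta-\theta_j)$, this converges weakly as $\e\to0$
to the sum of the $\mu_j$ over the one or two points $\theta_j$ nearest to
$\vartheta$. We apply \eqref{3.2} to $S_\e\mu\in\MM_{t+\e}$ and
use~\eqref{3.1}. Thus we may choose any finite set of new positions, and put at
each of them a non-negative multiple of that sum. This proves (R1): a letter is
doubled by taking two points close to its position, and two letters are added by
taking the midpoint.

It also shows that each position may be moved by less than half of the smallest
gap. Two systems of positions are joined by a segment along which the gaps are
bounded below, so finitely many such moves lead from one to the other. Now (R4)
follows from~\eqref{3.1}.

\smallskip
{\it Step 2. Proof of {\rm(R5)}.} Let $U_\e=S_\e\mu/G_\e(0)$. By \eqref{3.2}
and \eqref{3.5}, the slices of $U_\e$ at $\theta_1,\dots,\theta_N$ form a word
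$Q_\e(I+R_\e)W$ attainable at time $t+\e$. Here $R_\e$ is a linear operator on
words which commutes with $Q_\e$ and whose norm in total variation is
$O(e^{-\kappa/\e})$, where $\kappa>0$ does not depend on $W$ or $\e$. Repeating
this $n$ times with $\e=r/n$ and the same positions, we see that
$Q_r(I+R_{r/n})^nW$ is attainable at time $t+r$. It converges to $Q_rW$.

\smallskip
{\it Step 3. Proof of {\rm(R3)}.} If the letters are continuous, then
$U_\e^{\theta_l}\to\mu_l$ uniformly for every $l$. Let $\rho$ be a continuous
periodic function of $\theta$ with values in $[0,1]$, equal to $1$ at $\theta_j$
and to $0$ at the other positions. For the first operation, we add
$\rho\,\psi(\cdot-\theta_j\omega)\in\EE$ to $U_\e$, take the slices, and let
$\e\to0$.

For the second, we may assume that all letters are non-positive, by subtracting
constants from the other letters and restoring them at the end. The function
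$$
V_\e(x)=U_\e(x)-\max\Big\{0,\ \max_{y\in Y}U_\e(x+y)\Big\}
$$
is non-positive and belongs to $\MM_{t+\e}$, and $V_\e^{\theta_l}\to\mu_l$. For
$0<\la<1$, let $m=\la+(1-\la)\rho$. Proposition~\ref{P:1.3} shows that
$m^{-1}\Phi(mV_\e)\in\MM_{t+\e}$. Taking the slices and letting $\e\to0$, we get
the word with letters $\Phi(\mu_j)$ and $\la^{-1}\Phi(\la\mu_l)$, $l\ne j$. The
latter tend to $\mu_l$ as $\la\to0$.
\end{proof}

\begin{lemma}\label{L:3.2}
Let a word of continuous functions be attainable at time $t$, and select some of
its letters. Then one can replace each selected letter by some probability
measure carried by its set of maximum points, so that the new word is attainable
at time $t$.
\end{lemma}

\begin{proof}
Assume first that the letters are smooth. For a selected letter $w$, put
$z=\max w-w$. By (R1) and (R3), we may replace $w$ by any positive multiple of
$$
w_\la=\la^q\big(1+\Phi(-\la z)\big)>0,\qquad\la>0.
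$$
Where $z>0$, we have $w_\la=\la^q\big(1-(1+(\la z)^{-q})^{-1/q}\big)$. Hence
$w_\la\le z^{-q}/q$, and $w_\la\to z^{-q}/q\in(0,+\infty]$ pointwise as
$\la\to\infty$. Near a maximum point $a$, we have $z(y)\le K|y-a|^2$. The
inequality $p>d/2$ means that $2q\ge d-1=\dim Y$, so $z^{-q}$ is not integrable.
By the Fatou lemma, $\int_Yw_\la\to\infty$, whereas $w_\la$ stays bounded
outside any neighbourhood of $\{z=0\}$. Thus the weak limit points of
$w_\la/\int_Yw_\la$ are carried by $\{z=0\}$. We make this replacement in all
selected letters and apply (R4) along a subsequence.

For continuous letters, we first apply $Q_\e$ and then let $\e\to0$ along a
subsequence. Limits of maximum points of $Q_\e w$ are maximum points of $w$.
\end{proof}

\begin{lemma}\label{L:3.3}
If $(\de_{a_1},\dots,\de_{a_N})$ is attainable at time $t$, then so is every word
of non-negative measures carried by the finite set
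$\{a_1,\dots,a_N\}+\Z\omega$.
\end{lemma}

\begin{proof}
We first show that two adjacent letters $\de_a,\de_b$ can be exchanged. The
function $Q_\e\de_a$ has its only maximum at $a$, because the heat kernel of a
flat torus has positive Fourier coefficients. By (R5) and Lemma~\ref{L:3.2}, the
word $(\dots,\de_a,w,\dots)$ is attainable at time $t+\e$, where
$w=Q_\e\de_b$ and the other letters have been smoothed by $Q_\e$. By (R1), so is
$$
(\dots,\ w+\la\de_a,\ w+\la\de_a,\ \dots),\qquad\la>0.
$$
Apply $Q_r$ to this word, and Lemma~\ref{L:3.2} to the second displayed letter.
Since $\dim Y\ge1$, the function $Q_rw+\la Q_r\de_a$ tends to infinity at $a$ as
$r\to0$, and it stays bounded outside any neighbourhood of $a$. Its maximum
points therefore converge to $a$. By (R4), the word
$(\dots,w+\la\de_a,\de_a,\dots)$ is attainable at time $t+\e$. Letting
$\la\to0$ and then $\e\to0$, we obtain $(\dots,\de_b,\de_a,\dots)$ at time $t$,
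with the other letters unchanged.

So words of Dirac masses can be permuted at will. By doubling a letter $\de_a$,
moving one copy to the front, and using (R2), we can append $\de_{a-\omega}$.
Since $\omega$ has finite order, we get every word of Dirac masses at points of
the given set. The lemma now follows from (R1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:2.1}]
The function $\varphi_y$ is a translate of $\varphi_0$ and has a unique
non-degenerate maximum at $y$. If $\e_d$ is small, \eqref{2.1} implies that
$S_r\mu_y$ has a unique maximum point $\chi(y)$, at distance less than $1$
from $y$. By uniqueness, $\chi:\T^d\to\T^d$ is continuous. It is homotopic to
the identity, so it has degree one and is surjective.

Write each $a\in A$ as $y_a+\theta_a\omega$ with $y_a\in Y$ and
$\theta_a\in[0,1)$. The numbers $\theta_a$ are distinct, and $y_a$ is the only
maximum point of $v^{\theta_a}$. By \eqref{3.2} and Lemmas~\ref{L:3.2}
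and~\ref{L:3.3}, every word of non-negative measures on
$A'=\{y_a:a\in A\}+\Z\omega$ is attainable at time $t$.

The Dirac mass at a point of $a+L$ has the form $[\de_{y_a},\theta]$ with
$\theta\in\R$. Integrating the second formula in \eqref{3.3}, with
$\vartheta=0$, we see that the restriction of $S_r\mu_y$ to $Y$ equals
$Q_r\mu'$ for some non-negative measure $\mu'$ on $A'$. As $\chi$ is surjective,
every point of $Y$ is the only maximum point of such a function $Q_r\mu'$. By
(R5) and Lemma~\ref{L:3.2}, every word of Dirac masses on $Y$ is attainable at
time $t+r$.

The positions and the weights are arbitrary. Hence $\MM_{t+r}$ contains all
finite sums $\sum c_j\de_{x^j}$ in which $c_j\ge0$ and the points $x^j$ lie in
distinct cosets of $Y$. By \eqref{3.1}, it contains all non-negative continuous
functions. Adding constants completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{P:2.2}}\label{S:4}

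We need the following lemma, whose proof closes this section.

\begin{lemma}\label{L:4.1}
Let $\BB$ be an algebra of real-analytic functions on $\T^d$ which contains the
constants and is closed under $(a,b)\mapsto\lag\nabla a,\nabla b\rag$. Assume
that the identity is the only isometry of $\T^d$ preserving every element of
$\BB$. Then there is a non-empty open set $\Omega$ such that the closure of
$\BB$ in $\CC$ contains all continuous functions supported in $\Omega$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{P:2.2}]
Fix any $k\in\tilde\II\setminus\{0\}$ and keep the notation of
Section~\ref{S:3}. It suffices to find $\mu\in\MM_1$ with $D(\mu)\ne0$, since we
can then take $v=S_1\mu$. Assume, on the contrary, that $D$ vanishes on $\MM_1$.

\smallskip
{\it Step 1. Algebraic closure.} Let $\WW_t^N\subset C(Y)^N$ be the set of words
of $N$ continuous functions attainable at time $t$. Let $\ZZ_t^N$ be the set of
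common zeros of all continuous polynomials on $C(Y)^N$ that vanish on
$\WW_t^N$. We usually omit the index $N$. The set $\ZZ_t$ is closed, and its
definition has two immediate consequences:
\begin{itemize}
\item a polynomial curve that lies in $\ZZ_t$ for infinitely many values of the
parameter lies there for all values;
\item a continuous polynomial map that sends $\WW_t$ into $\ZZ_{t'}$ also sends
$\ZZ_t$ into $\ZZ_{t'}$.
\end{itemize}
Thus (R1), (R2), (R5), and addition of $\psi|_Y$, $\psi\in\EE$, remain valid for
the sets $\ZZ_t$, and now a letter may be multiplied by {\it any real} number.
By doubling, multiplying, and summing, we can add any multiple of a letter to
its neighbour. Together with the scalings, these operations generate
$GL_N(\R)$. In particular, we can permute the letters and append any linear
combination of them.

We can also append products. Let $w$ be the last letter of $W\in\WW_t$, and let
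$M\ge\max w$. Then $(W,\Phi(\la(w-M)))\in\WW_t$ for $\la>0$. Since
$$
q\la^{-p}\big(\Phi(\la z)-\la z\big)\to z^p\quad\text{as }\la\to0,
$$
uniformly for bounded $z\le0$, we get $(W,(w-M)^p)\in\ZZ_t$. By the two
properties above, this extends first to all $M\in\R$ and then to all
$W\in\ZZ_t$. The polynomial $z^2$ is a linear combination of the $(z-M)^p$. So
we can append the square of any letter, and hence the product of any two.

\smallskip
{\it Step 2. Algebras on $Y$.} Let $\{\FF_t:t\ge0\}$ be the smallest family of
subalgebras of $C(Y)$ such that each $\FF_t$ contains $\EE|_Y$, the algebra
$\FF_0$ contains all slices of $u_0$, and $Q_r\FF_t\subset\FF_{t+r}$. We claim
that every word with letters in the closure $\overline{\FF_t}$ belongs to
$\ZZ_t$.

By \eqref{3.2}, (R2), and Step~1, every word of slices of $u_0$ belongs to
$\ZZ_0$; here we use that $u_0^{\theta+1}=\tau^{-1}u_0^\theta$. Finitely many
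elements of $\FF_t$ are obtained from finitely many slices by finitely many
algebraic operations, made at some times $0=t_0<\dots<t_n=t$ and separated by
the heat flow. At each time $t_j$, we append to the word the results of the
operations made at that time, and then, if $j<n$, apply $Q_{t_{j+1}-t_j}$ to
all letters. At the end, we delete the unwanted letters and permute the others.
This proves the claim for $\FF_t$, and hence for its closure.

\smallskip
{\it Step 3. An algebra on $\T^d$.} Let $\UU$ be the algebra of smooth functions
$a(t,x)$ on $(0,\infty)\times\T^d$ such that, for every $t>0$, all slices of
$a(t)$ belong to $\overline{\FF_t}$. It contains $\HH(\II)$. By \eqref{3.3}, if
the slices of $u$ belong to $\overline{\FF_t}$, then those of $S_ru$ belong to
$\overline{\FF_{t+r}}$. Hence $S_tu_0\in\UU$, and $\UU$ is invariant under the
operator
$$
\Lambda a:=(\p_t-\nu\Delta)a=\lim_{r\to0^+}r^{-1}\big(a(t)-S_ra(t-r)\big).
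$$
Since $\Lambda(ab)-a\Lambda b-b\Lambda a=-2\nu\lag\nabla a,\nabla b\rag$, the
algebra $\UU$ is closed under scalar products of gradients.

Let $\BB$ be the smallest algebra that contains $S_1u_0$ and $\HH(\II)$ and is
closed under scalar products of gradients. Its elements are analytic, and their
slices belong to $\overline{\FF_1}$. By assumption, the continuous polynomial
$$
(w_1,\dots,w_N)\mapsto D\Big(\frac1N\sum_{j=1}^N[w_j,j/N]\Big)
$$
vanishes on $\WW_1^N$, and hence on $\ZZ_1^N$. Taking $w_j=b^{j/N}$, the slices
of some $b\in\BB$, and letting $N\to\infty$, we get $D(b)=0$. So $D$ vanishes on
the closure of $\BB$.

On the other hand, $S_1$ is injective and commutes with isometries. As $u_0$ is
$\II$-asymmetric, Lemma~\ref{L:4.1} applies to $\BB$. The functions
$\cos x_j,\sin x_j$ are linearly independent on $\Omega$, so there are
continuous functions supported in $\Omega$ with arbitrary Fourier coefficients
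at $e_1,\dots,e_d$. Some of them satisfy $D\ne0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:4.1}]
Write $x\sim x'$ if $b(x)=b(x')$ for all $b\in\BB$. Let
$N_x=\{\nabla a(x):a\in\BB\}$, and let $\Omega$ be the open set on which the
dimension of this vector space takes its largest value $m$.

\smallskip
{\it Step 1.} We claim that
\begin{equation}\label{4.1}
b(x+t\nabla a(x))=b(x'+t\nabla a(x'))\quad
\text{for }x\sim x',\ a,b\in\BB,\ t\in\R.
\end{equation}
By analyticity in $t$, it is enough to show that the functions
$\nabla^jb(\nabla a_1,\dots,\nabla a_j)$ belong to $\BB$ for all
$a_1,\dots,a_j,b\in\BB$. This follows by induction and polarisation from the
identity
\begin{align*}
\nabla^{j+1}b(\nabla a,\dots,\nabla a)
&=\big\lag\nabla a,\nabla\big(\nabla^jb(\nabla a,\dots,\nabla a)\big)\big\rag\\
&\quad-\frac j2\,\nabla^jb\big(\nabla a,\dots,\nabla a,\nabla|\nabla a|^2\big).
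\end{align*}

{\it Step 2.} Let us prove that $m=d$. Take $x\in\Omega$ and
$a_1,\dots,a_m\in\BB$ whose gradients form a basis of $N_{x'}$ for $x'$ near
$x$. Near $x$, their common level set through $x$ is a manifold with tangent
spaces $N_{x'}^\perp$, so all elements of $\BB$ are constant on it. Thus, for
any $\xi\in N_x^\perp$, there is a smooth curve $\gamma$ of points equivalent to
$x$ with $\gamma(0)=x$ and $\gamma'(0)=\xi$.

Fix $a\in\BB$, and let $H$ be its Hessian at $x$. By compactness of the torus,
there are $t_n\to\infty$ such that $t_n\nabla a(x)\to0$ in $\T^d$. For
$\sigma\in\R$, apply \eqref{4.1} with $t=t_n$ and $x'=\gamma(\sigma/t_n)$. Since
$t_n\nabla a(x')=t_n\nabla a(x)+\sigma H\xi+o(1)$, in the limit we get
$$
b(x)=b(x+\sigma H\xi),\qquad b\in\BB,\ \sigma\in\R.
$$
Differentiating once at $\sigma=0$, we see that $H$ preserves $N_x^\perp$.
Differentiating twice, with $b=a$, we get $\lag H^3\xi,\xi\rag=0$. As $H$ is
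symmetric, it vanishes on $N_x^\perp$, and so its range lies in $N_x$.

This holds at every point of $\Omega$. Hence the partial derivatives of the
vector fields $\nabla a_1,\dots,\nabla a_m$ belong to the span of these fields,
and $N_x$ is locally constant on $\Omega$. If $m<d$, there is a fixed vector
$\xi\ne0$ such that $\lag\xi,\nabla b\rag=0$ on an open set for all $b\in\BB$.
By analyticity, the translations along $\xi$ preserve every element of $\BB$,
contrary to the hypothesis.

\smallskip
{\it Step 3.} Let $x\in\Omega$ and $x'\sim x$. We have
$|\nabla a(x)|=|\nabla a(x')|$ for all $a\in\BB$, so the rule
$\nabla a(x)\mapsto\nabla a(x')$ defines an orthogonal map $O$ of $\R^d$. By
\eqref{4.1},
$$
b(x+\xi)=b(x'+O\xi),\qquad b\in\BB,\ \xi\in\R^d.
$$
Hence $O$ preserves the group of common periods of the elements of $\BB$, which
equals $2\pi\Z^d$ by hypothesis. Thus $x+\xi\mapsto x'+O\xi$ is an isometry of
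$\T^d$ preserving every element of $\BB$. It must be the identity, and so
$x'=x$.

By the Stone--Weierstrass theorem, the closure of $\BB$ consists of all
continuous functions that are constant on the equivalence classes. We have shown
that the class of each point of $\Omega$ is a singleton, and the lemma follows.
\end{proof}

\section{Obstructions other than symmetry}\label{S:5}

In this section, $d\ge1$, $p\ge2$, and $c\ne0$ are arbitrary. The arguments are
classical uses of the maximum principle.

\begin{proposition}\label{P:5.1}
Assume that $\II$ is not a generator and that one of the following conditions
holds: {\rm(i)}~$\II$ lies in a coordinate hyperplane; {\rm(ii)}~$d=1$;
{\rm(iii)}~$p$ is odd and $c>0$. Then there is an $\II$-asymmetric trigonometric
polynomial from which Eq.~\eqref{0.1} is not approximately controllable in any
time. In case~{\rm(iii)}, the equation is not approximately controllable from
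any initial condition.
\end{proposition}

\begin{proof}
For a small $\e>0$, let
$$
u_0=\sum_{j=1}^dj\,(\sin x_j+\e\sin2x_j).
$$
An isometry preserving $u_0$ preserves its component in each eigenspace of
$\Delta$. The first harmonics force it to send $x_j$ to $x_j$ or to $\pi-x_j$,
and the second harmonics exclude the latter. So $u_0$ is $\II$-asymmetric.

If an isometry $\gamma$ preserves all the controls, then $w=u\circ\gamma-u$
satisfies
\begin{equation}\label{5.1}
\p_tw-\nu\Delta w+f(u+w)-f(u)=0.
\end{equation}
On any compact interval of existence, this is a linear equation for $w$ with a
bounded potential.

(i) Suppose that $\II\subset\{k_j=0\}$, and let $\gamma$ change the sign of
$x_j$. Then $w$ vanishes for $x_j=0$ and $x_j=\pi$, and
$w(0)=2j\sin x_j\,(1+2\e\cos x_j)\ge0$ in between. By the maximum principle,
$w(t)\ge0$ for $0\le x_j\le\pi$. Hence the target $-\sin x_j$ cannot be
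approached.

(ii) In view of (i), we may assume that $\tilde\II=m\Z$ with $m\ge2$. Let
$\gamma$ be the translation by $2\pi/m$. For small $\e$, the function $w(0)$ has
exactly two zeros, both simple. By the Sturm theorem (see~\cite{Ang88}), the
number of zeros of a non-trivial solution of a linear heat equation on the
circle with a bounded potential does not increase. For the target
$u_1=\sin((m+1)x)$, the difference $u_1\circ\gamma-u_1$ changes sign $2(m+1)$
times, so $u_1$ cannot be approached.

(iii) Let $\gamma$ be the translation by a non-zero element of $\Gamma$. There
is $K>0$ such that $f(z+z')>f(z)$ for all $z\in\R$ and $z'\ge K$. By
\eqref{5.1} and the maximum principle,
$w(t)\le\max\{K,\|w(0)\|_\infty\}$ for every control and every initial
condition. Thus the attainable states are never dense.
\end{proof}

\end{document}
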